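# A Sharp Eigenvalue Threshold for Minsquare Problems and Maxfix Covers of Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apollonio and Sebő showed that, in a line graph, a prescribed number of vertices covering the most edges (a maxfix cover) can be found in polynomial time. Their objective is a sum of squares because line graphs have least eigenvalue at least $-2$. We determine how far this eigenvalue bound can be relaxed. Let $\lambda_0=2.050317\ldots$ be the largest real root of $8t^5+t^4-36t^3-16t^2+40t-12$. Consider graphs with loops and parallel edges, where loops count as edges to be covered but are left out of the adjacency matrix. If the least eigenvalue is at least $-\lambda_0$, a maxfix cover can be found in randomized polynomial time. For every fixed $\lambda>\lambda_0$, the problem is NP-hard under the bound $-\lambda$. The same threshold holds for choosing $k$ vectors with shortest sum among vectors of squared length $\lambda$ with integer mutual inner products. The algorithm applies to simple graphs, but the hard instances are not simple.

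## 1 Introduction

Let $A$ be a symmetric integer matrix with zero diagonal, indexed by a set $V$. Let $c\in\mathbb Z^V$ be given in unary, and let $k$ be an integer. This work concerns the problem

$$\text{minimize } x^{\mathsf T}Ax+c\cdot x\quad\text{over } x\in\{0,1\}^V \text{ with exactly } k \text{ ones}.\tag{P}$$

Two cases motivate it.

First, let $A$ count the non-loop edges of a multigraph, and let $c_i$ be twice the number of loops at $i$. The objective is then twice the number of edges not covered by the zeros of $x$. This is the *maxfix cover* problem.

Second, let $c=0$ and let the least eigenvalue of $A$ be at least $-\lambda$. Then $A+\lambda I$ is the Gram matrix of vectors of squared length $\lambda$, and (P) asks for $k$ of them with shortest sum. For the incidence vectors of the edges of a loopless graph, $\lambda=2$. This is the *minsquare* problem: find $k$ edges minimizing the sum of the squared degrees.

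Apollonio and Sebő [2, 3] solved the minsquare problem in polynomial time, and with it maxfix cover in line graphs. They also showed that several variants are NP-hard. Murota [12] extended their method to M-convex functions on jump systems. We ask how much longer than $\sqrt2$ the vectors may be. With $\lambda_0$ as in the abstract, the answer is the following.

- *If the least eigenvalue of $A$ is at least $-\lambda_0$, then (P) is solvable in randomized polynomial time* (Theorem 2).
- *For every fixed $\lambda>\lambda_0$, both cases above are NP-hard for matrices with least eigenvalue at least $-\lambda$* (Theorem 3).

The closest earlier work is structural. Cameron, Goethals, Seidel and Shult [6] classified the simple graphs with least eigenvalue at least $-2$. Jiang and Polyanskii [11] showed that the bound $-\lambda$ is described by finitely many forbidden induced subgraphs exactly when $\lambda<\lambda^*=2.0198\ldots$, also for signed graphs. Acharya and Jiang [1] classified the connected simple graphs with least eigenvalue in $(-\lambda^*,-2)$, and described the large ones slightly beyond this interval. For large minimum degree, the line graph structure persists for every $\lambda<1+\sqrt2$ [10, 7]. We know of no earlier determination of the complexity threshold.

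One example explains the constant. Let $a,b,w$ be vertices with $b$ adjacent to $w$, and join $a$ and $b$ to the end of a long path. The least eigenvalues of these trees tend to $-\lambda^*$ (Hoffman; see [11]). Now replace $b$ by two copies and each path vertex by three copies, joining copies of the same vertex by double edges. The limit becomes $-\lambda_0$, and the new graph can force three variables to be equal. Most of the work lies in proving that nothing of this kind happens earlier. Up to $\lambda_0$, every departure from the line graph structure is attached at no more than two places, and matching gadgets can simulate it.

We use the following terminology. The *graph* of a symmetric matrix joins two indices when their entry is nonzero. Elements of $V$ are *vertices*. They will become edges of an auxiliary multigraph, whose own vertices we call *nodes*. *Switching* a vertex means negating its row and column. The Euclidean norm is $\|\cdot\|$.

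Section 2.1 collects the basic facts, Section 2.2 proves the structure theorem, and Section 2.3 derives the algorithm. Section 3 proves the matching hardness result and discusses randomization and simple graphs.

## 2 Main Results

Put

$$\varepsilon=\lambda_0-2,\qquad \kappa=\frac{-\lambda_0^3+\lambda_0^2+4\lambda_0-2}{3\lambda_0^2+2\lambda_0-2}=0.121393\ldots,\qquad C=\frac1\kappa=8.2376\ldots$$

Only two exact properties of these numbers are used:

$$\frac1\kappa=1+\frac1{\kappa+\varepsilon/3},\tag{1}$$

$$\min_{\alpha\in\mathbb R}\Big(\frac\varepsilon2+\varepsilon\alpha^2+(1-\alpha)^2+\kappa(1+\alpha)^2\Big)=\frac1{\lambda_0}.\tag{2}$$

Solving (2) for $\kappa$ gives its definition, and (1) then becomes the equation of degree five for $\lambda_0$.

Throughout this section $Q=A+2I$, and $Q+\varepsilon I$ is positive semidefinite.

### 2.1 The Key Facts

**(3)** *All entries of $Q$ lie in $[-2,2]$. If $Q_{ij}=2\sigma$ with $\sigma=\pm1$, then row $i$ is $\sigma$ times row $j$.*

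Indeed, let $g_i$ be vectors with Gram matrix $Q+\varepsilon I$. The first assertion is the Cauchy–Schwarz inequality. For the second, $\|g_i-\sigma g_j\|^2=2\varepsilon$. So the inner product of this vector with a third $g_l$ is an integer of square at most $2\varepsilon\lambda_0<1$. □

Such vertices $i,j$ are *twins*, and $V$ splits into twin classes. A class is *pendant* if it has exactly one neighbour outside itself.

A *representation* $H$ consists of a set $X\subseteq V$, a set $U$ of nodes, and vectors $r_e\in\mathbb Z^U$ for $e\in X$, with $r_e\cdot r_f=Q_{ef}$. Each $r_e$ has two nonzero entries, both $\pm1$. We view $e$ as an edge joining these two nodes. A vertex $w$ *fits* $H$ if some $\rho\in\mathbb Z^U$ with $\|\rho\|^2\le2$ satisfies $\rho\cdot r_e=Q_{we}$ for all $e\in X$. Every vertex fits approximately:

**(4)** *For every $w\notin X$ there is $p\in\mathbb R^U$ with*

$$\Pi(p):=\|p\|^2+\frac1\varepsilon\sum_{e\in X}(Q_{we}-p\cdot r_e)^2\le\lambda_0 .$$

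Indeed, solve $(Q_X+\varepsilon I)x=(Q_{we})_{e\in X}$ and take $p=\sum x_er_e$. Then $Q_{we}-p\cdot r_e=\varepsilon x_e$, so $\Pi(p)=x^{\mathsf T}(Q_X+\varepsilon I)x$. Thus $\lambda_0-\Pi(p)$ is a Schur complement of a positive semidefinite matrix. □

Any $p$ with $\Pi(p)\le\lambda_0$ is a *potential* of $w$. We shall round potentials, and the following notion controls the error. The *energy* of $d\in\mathbb R_{\ge0}^U$ is

$$E_H(d)=\sum_{u\in U}d_u^2+\frac1\varepsilon\sum_{uv\in X}(d_u-d_v)^2 .$$

The *capacity* of a node $u$ is the least energy with $d_u=1$. We call $H$ a *frame* if

- every node has capacity greater than $C$;
- every vertex fits $H$;
- only the vertices of $X$ fit with $\|\rho\|^2=2$.

The empty representation is a frame.

In a frame, the fitting vector $\rho_w$ of each vertex is unique. The difference of two such vectors has at most four nonzero entries, and has constant absolute value on each component of $H$. But each component has more than $C$ nodes, as its indicator vector shows.

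Call $w$ *free* if $\rho_w=0$, and a *half-edge* if $\|\rho_w\|^2=1$. The *residual matrix* is $R_{ij}=Q_{ij}-\rho_i\cdot\rho_j$. Its rows indexed by $X$ vanish, and its rows indexed by free vertices are those of $Q$.

**(5)** *In a frame, every real vector $x$ supported on $V\setminus X$ satisfies*

$$x^{\mathsf T}Rx+\varepsilon\|x\|^2+\kappa\Big(\sum_{i\text{ half-edge}}|x_i|\Big)^2\ge0 .$$

Indeed, let $\beta=\sum x_i\rho_i$, and extend $x$ by $y\in\mathbb R^X$. The form $Q+\varepsilon I$ takes the value

$$x^{\mathsf T}Rx+\varepsilon\|x\|^2+\Big\|\beta+\sum y_er_e\Big\|^2+\varepsilon\|y\|^2.$$

The minimum over $y$ of the last two terms is

$$\beta^{\mathsf T}\Big(I+\frac1\varepsilon\sum r_er_e^{\mathsf T}\Big)^{-1}\beta=\max_p\Big(2\beta\cdot p-\|p\|^2-\frac1\varepsilon\sum(p\cdot r_e)^2\Big).$$

With $b=\max|p_u|$, the last expression in parentheses is at most $2b\sum|\beta_u|-Cb^2\le\kappa(\sum|\beta_u|)^2$. □

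A *tripod* is an inclusionwise minimal set $T$ that is connected in the graph of $R$ and contains at least three half-edges.

**(6)** *A tripod induces a triangle with a path, possibly of length zero, attached at each corner. Its half-edges are the three far ends. After switching, all its nonzero off-diagonal entries in $R$ are $+1$.*

To prove this, note that these entries are $\pm1$. For pairs containing a half-edge this follows from (5), and two free twins would contradict minimality.

By minimality, $T$ has exactly three half-edges, and all its other vertices are cut vertices. Each vertex of a block either is a non-cut vertex or leads away from the block to one. Hence $T$ is a path, a subdivided claw, or a triangle with attached paths.

Give the half-edges weights $10/3,\,10/3,\,5/2$, with $5/2$ on the middle one if $T$ is a path. The reciprocals sum to 1. By (5) and Cauchy–Schwarz, adding $\kappa$ times these weights to the diagonal of $R_T+\varepsilon I$ gives a positive semidefinite matrix.

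Eliminate vertices from the ends inwards. Each pivot is positive. It is less than $1.455$, because $1+\varepsilon+10\kappa/3<1.455$ and a pivot $D$ is followed by $\lambda_0-1/D$. We now get a contradiction in three cases:

- A path leaves at most $1+\varepsilon+5\kappa/2-2/1.455<0$ at its middle half-edge.
- A claw leaves at most $\lambda_0-3/1.455<0$ at its centre.
- A triangle with negative sign product can be switched to have all entries $-1$. The all-ones vector on it then has value at most $3\cdot1.455-6<0$.

Only the stated case remains. □

### 2.2 Growing a Frame

We extend a frame $H$ by a set $T$ of one of three kinds.

- Twenty free vertices with all mutual entries $+1$. They become the edges of a star on new nodes.
- An induced cycle of at least fifty free vertices. Its entries are $\pm1$ by (3), and its vertices become the edges of a cycle on new nodes.
- A tripod. By (6), its vertices become the edges of three paths, the *arms*, from a new node, the *centre*, to old nodes. The inner nodes of the arms are new. Their old ends may coincide.

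In each case the new coordinates represent $R_T$, and the old coordinates of $r_i$ are $\rho_i$.

Then, as long as some further vertex fits with $\|\rho\|^2=2$, we make it an edge with this vector. Call the result $H'$, and write $E=E_{H'}$. By uniqueness, the old coordinates of each new edge $e$ are $\rho_e$. So each new edge has a new end.

Our aim is to show that $H'$ is a frame. Call a new edge *critical* if $T$ is a tripod and

- (type 1) there is only one new node, or
- (type 2) there are exactly two new nodes, and the edge joins them.

Put $t_u=1-2d_u$. For an edge $e=uv$ we have the identity

$$E(d)+t_ut_v/\varepsilon=E_{H'-e}(d)+(1-d_u-d_v)^2/\varepsilon .$$

**(7)** *The following hold.*

*(a) Every node of $H'$ has capacity greater than $C$.*

*(b) If $u,v,s$ are distinct nodes, at most one of them old, then $E(d)\ge3.17(d_u^2+d_v^2+d_s^2)$.*

*(c) If $e=uv$ is new and not critical, and $d_u,d_v\le1/2$, then $E(d)+t_ut_v/\varepsilon>\lambda_0$.*

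*(d) If $e=uv$ is of type 2 and $v$ is the centre, then $E_{H'-e}(d)\ge4.411d_u^2+4.732d_v^2$.*

*Proof.* Say that $u$ receives a *share* $\gamma$ if a designated part of the energy is at least $\gamma d_u^2$ for all $d$. Shares can be split, and shares from disjoint parts add. Each new node has its own term, which is a share of 1. The old part $E_H$ supplies a total greater than $C$, which we may distribute freely among the old nodes.

Let $\psi(\gamma)=1/(\varepsilon+1/\gamma)$. Since

$$\gamma d_u^2+(d_u-d_v)^2/\varepsilon\ge\psi(\gamma)d_v^2,$$

a share $\gamma$ can be sent across an edge, arriving as $\psi(\gamma)$. For $\gamma\le4.9$ we have $1+\psi(\gamma)\ge\gamma$. So such a share can be sent along any path with new inner nodes, using their own terms, and it still arrives as at least $\psi(\gamma)$.

For (c), it suffices to give $u,v$ shares $\gamma_u,\gamma_v$ without using $e$, such that $1/\gamma_u+1/\gamma_v\le0.437$. Cauchy–Schwarz then gives the lower bound $1/(0.437+\varepsilon)>\lambda_0$. Part (a) is clear for old nodes.

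*Tripod, part (a).* Send slightly more than $C/3$ along each arm. The centre receives more than $1+3\psi(C/3)$, which equals $C$ by (1).

For an inner node, send $4.7$ from the old end of its arm, and $1.76$ along each of the other two arms. The centre collects $1+2\psi(1.76)>4.23$ and passes it on. The inner node receives $1+\psi(4.7)+\psi(4.23)>8.28$.

*Tripod, part (b).* If one of the nodes is old, give it $3.17$. The other two lie on the union of two arms. Send $2.53$ to each from its own end, and use $1+\psi(2.53)>3.17$. The same amount serves three inner nodes on different arms.

Otherwise all three nodes lie on the union of two arms. The outer two receive $1+\psi(C/2)>4.411$ each. They keep $3.17$ and each send $1.24$ to the middle one, which receives $1+2\psi(1.24)>3.17$.

*Tripod, parts (c) and (d).* Here there are at least two new nodes.

Suppose $u$ is old, and give it $4.7$. If $v$ is an inner node, the other two arms supply it with $1+\psi(4.23)>4.48$, as above. If $v$ is the centre, choose two arms avoiding $e$, one of which has an inner node. They supply $1+\psi(1.76)+\psi(1+\psi(1.76))>4.48$. This suffices, since $1/4.7+1/4.48<0.437$.

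Suppose both ends are new. Name them so that $u$ is an inner node of the first arm, and $v$ does not lie between $u$ and the old end of that arm. Send $C/2$ along the first arm to $u$, so that $\gamma_u\ge4.411$. Send $C/4$ from each of the other two old ends to $v$.

- If $v$ is the centre, then $\gamma_v\ge1+2\psi(C/4)>4.732$. This proves (d).
- If $v$ is an inner node of the first arm, then $\gamma_v\ge1+\psi(4.732)>4.82$.
- If $v$ is an inner node of another arm, then $\gamma_v\ge1+\psi(C/4)+\psi(1+\psi(C/4))>5.3$.

The last two cases suffice, since $1/4.411+1/4.82<0.437$.

In the first case, if $e$ is not critical, there is another inner node. If it lies between $u$ and the old end, then $\gamma_u\ge1+\psi(4.411)>4.6$. If it lies on another arm, then $\gamma_v>5.3$. If it lies between $u$ and $v$, it sends its own term to $v$, adding $\psi(1)>0.95$. Each improvement suffices.

*Cycle.* Applying $\gamma\mapsto1+\psi(\gamma)$ seven times to 1 shows that the last node of a path on eight nodes receives more than $4.68$. So every new node has capacity at least $1+2\psi(4.68)>C$.

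Two new nodes receive $4.68$ each from a longest arc between them, and an old node receives $C$ independently. This gives (c), and it gives (b) when one node is old. For three new nodes, supply the ends of the longest of the three arcs from that arc, and pass $1.24$ from each to the third node.

*Star.* The centre receives $1+19\psi(1)>19$ from any nineteen leaves, and $1+\psi(19)>10$. So the energy of the star is at least ten times its largest $d_u^2$. This gives (a) and (b), and it gives (c) when one end is old. If both ends are new, put $a=\max(d_u,d_v)$ and use

$$10a^2+(1-2a)^2/\varepsilon\ge1/(0.4+\varepsilon)>\lambda_0.\qquad\square$$

We can now round.

**(8)** *Suppose that $w$ does not fit $H'$. Then $w$ has exactly one neighbour $e$ among the edges of $H'$. This edge is critical, and $Q_{we}=\pm1$. Every potential $p$ of $w$ satisfies $\Pi(p)>1.86$ and $|p_u|\le1/2$ for all $u$.*

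*Proof.* Let $p$ be a potential. Let $\rho$ agree with $\rho_w$ on old nodes, and be a nearest integer to $p$ on new nodes. Its entries are $0$ or $\pm1$, since $(3/2)^2>\lambda_0$. Put $d_u=|p_u-\rho_u|$. Let $b$ be the largest $d_u$ on an old node, or 0 if there is none.

If $\rho_u\ne0$, then $p_u^2\ge d_u^2+t_u$. At most one old node has $\rho_u\neq0$. So the old nodes and edges contribute at least $Cb^2+\min(0,1-2b)$ to $\Pi(p)$. For $b\ge1/2$ this is at least $C/4>\lambda_0$. Hence $d\le1/2$ everywhere.

Call an edge $e=uv$ *wrong* if $\rho\cdot r_e\ne Q_{we}$. By integrality, $|Q_{we}-p\cdot r_e|$ is always at least $|d_u-d_v|$. For a wrong edge it is at least $1-d_u-d_v$. Therefore

$$\lambda_0\ge\Pi(p)\ge E(d)+\sum_{uv\text{ wrong}}\frac{t_ut_v}{\varepsilon}+\sum_{u:\ \rho_u\ne0}t_u ,\tag{9}$$

and all terms are nonnegative.

If $\rho$ had three nonzero entries, (7b) would give

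$$\lambda_0\ge3\min_a(3.17a^2+1-2a)=3-3/3.17>2.053.$$

So $\|\rho\|^2\le2$. As $w$ does not fit, there is a wrong edge $e=uv$. It is new, and it is critical by (7c). Let $v$ be the centre.

Since $d_v^2+(1-d_u-d_v)^2/\varepsilon\ge1/(4+4\varepsilon)>0.238$, inequality (9) gives $Cb^2<\lambda_0-0.238$. Thus $b<0.47$, and $t_s>0.06>\varepsilon$ for every old node $s$.

We claim that the term of $e$ is the only term in the two sums of (9). Suppose there is another.

*Type 1.* Put $a=d_v$. The other term is at least $1-2\max(a,b)$; for a second wrong edge this uses $t_s>\varepsilon$. At least two edges other than $e$ join $v$ to old nodes. Also $b>0$, since otherwise $e$ alone contributes at least $1/(4\varepsilon)>\lambda_0$. Hence $E_H(d)>Cb^2$, and

$$\lambda_0>Cb^2+a^2+\frac{2\max(a-b,0)^2+(1-a-b)^2}{\varepsilon}+1-2\max(a,b).$$

As $b<0.47$, the right side decreases in $a$ on $[0,b]$. So we may assume $a\ge b$. It then equals

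$$\frac{b^2}\kappa+(1-a)^2+\frac{2(a-b)^2}{\varepsilon}+\frac{(1-a-b)^2}{\varepsilon}.$$

For every $\alpha$,

$$1=(1+\alpha)b+(1-\alpha)(1-a)+(a-b)+\alpha(1-a-b).$$

Cauchy–Schwarz and (2) show that the preceding expression is at least $\lambda_0$, a contradiction. This is the step that is tight.

*Type 2.* By (7d),

$$E(d)+t_ut_v/\varepsilon\ge4.411d_u^2+4.732d_v^2+(1-d_u-d_v)^2/\varepsilon.$$

The minimum of this quadratic exceeds $2.0477>\lambda_0-0.0027$, and is attained with both coordinates below $0.465$. The quadratic exceeds its minimum by at least $4.4$ times the squared distance from the minimizer. So $d_u,d_v<0.49$. A second wrong edge would also join $u$ and $v$. The other term is therefore at least $\min(0.02,\,0.02^2/\varepsilon)>0.0027$, a contradiction.

Thus $\rho=0$, and $e$ is the only neighbour of $w$ among the edges. A twin of $e$ would fit, so $Q_{we}=\pm1$. Finally, with $a=\max(d_u,d_v)$, statements (7a) and (9) give

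$$\Pi(p)\ge Ca^2+(1-2a)^2/\varepsilon\ge1/(4\kappa+\varepsilon)>1.86.\qquad\square$$

**(10)** *If $Q$ has no pendant class, then $H'$ is a frame.*

*Proof.* It remains to show that every vertex fits. Suppose $w$ does not, and let $e$ be as in (8). The class of $w$ is not pendant, so there is $z\ne e$ with $Q_{wz}=\pm1$. By (8), $z$ is not an edge of $H'$.

Suppose $z$ fits. Its vector has squared norm at most 1, so we can make $z$ an edge by adding one or two private nodes. Take a potential of $w$ in this larger representation. Its restriction to $H'$ is a potential. So the restriction contributes more than $1.86$, and its entries have absolute value at most $1/2$. The edge $z$ and its private nodes then contribute at least $1/(4+4\varepsilon)>0.238$. The total exceeds $\lambda_0$, which is impossible.

So $z$ does not fit. Let $f$ be its neighbour given by (8).

Suppose $f=e$. Let $M$ be the $(e,e)$ entry of $(Q_{X'}+\varepsilon I)^{-1}$, where $X'$ is the edge set of $H'$. This is the value of the potential constructed in (4), so $M>1.86$. The Schur complement on $\{w,z\}$ has diagonal entries $\lambda_0-M<0.2$. Its off-diagonal entry has absolute value at least $M-1>0.86$. So it is not positive semidefinite, a contradiction.

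Suppose $f\ne e$. We violate (5) for the frame $H$. On the new edges, $R$ is the Gram matrix of their new coordinates.

In type 1, choose $x_e,x_f=\pm1$ cancelling at the centre. The left side of (5) is $2\varepsilon+4\kappa<0.62$.

In type 2, the edges $e,f$ have the same ends. They are not twins, since $w$ distinguishes them, so $r_e\cdot r_f=0$. Choose $x_e,x_f=\pm1$ cancelling at the inner node, which leaves $\pm2$ at the centre. Give the two one-edge arms the values $\pm0.85$ that reduce this to $\pm0.3$. The left side of (5) is $0.09+3.445\varepsilon+2.89\kappa<0.62$.

In both types, now set $x_w=-Q_{we}x_e/3$ and $x_z=-Q_{zf}x_f/3$. The vertices $w,z$ are free in $H$, and they have no other neighbours among the edges of $H'$. So this adds at most $-4/3+(2\lambda_0+2)/9<-0.65$, contradicting (5). □

**Theorem 1.** *Let the least eigenvalue of $A$ be at least $-\lambda_0$, and let $Q=A+2I$ have no pendant class. One can find in polynomial time a frame such that*

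*(i) every component $Y$ of the graph of $R$ satisfies $\sum_{i\in Y}\|\rho_i\|^2\le2$;*

*(ii) the free vertices form a union of twin classes, and the graph on these classes has treewidth bounded by an absolute constant.*

*Proof.* Start with the empty frame and extend it as long as possible, using (10). There are at most $|V|$ extensions. Each is found in polynomial time. A tripod is found by deleting vertices greedily. A long induced cycle is found by trying all induced paths on 49 vertices and connecting their ends while avoiding the neighbours of their interior.

At the end there is no tripod, which gives (i). A twin of a free vertex is free, by uniqueness of the fitting vectors.

Choose one vertex from each free class. Their mutual entries are $0$ or $\pm1$. The neighbours of one of them include none of the following:

- five vertices with mutual entries $0$, which would give a submatrix with eigenvalue $-\sqrt5$;
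- four vertices with mutual entries $-1$, which would give eigenvalue $-3$;
- twenty vertices with mutual entries $+1$, which would allow an extension.

Ramsey's theorem bounds the degrees, as in [10, 11]. There is also no induced cycle of length fifty or more. By Bodlaender and Thilikos [4], treewidth is bounded by a function of the maximum degree and the length of a longest induced cycle. This gives (ii). □

### 2.3 Solving the Problem up to the Threshold

**Theorem 2.** *If the least eigenvalue of $A$ is at least $-\lambda_0$ and $c$ is given in unary, then (P) can be solved in randomized polynomial time.*

The ingredients added to Theorem 1 are standard: matching gadgets for convex degree costs [3, 8], a small matchgate in the sense of Valiant [15], and random evaluation of a Pfaffian [5].

*Proof.* We may minimize $x^{\mathsf T}Qx+c\cdot x$, which differs from the objective by $2k$.

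*Pendant classes.* Let each vertex carry a table of least costs, indexed by its value and by the number of ones attributed to it. Initially this records only $c_ix_i$.

By (3), the quadratic form depends on a twin class $L$ only through a signed sum $s_L$ of its variables. Convolving the tables gives the least cost of $L$ for each value of $s_L$ and each count. If $L$ is pendant with neighbour $e$, the quadratic terms involving $L$ depend only on $s_L$ and $x_e$. We minimize over $s_L$, absorb the result into the table of $e$, and delete $L$.

Deletion preserves the eigenvalue bound. After repeating this step we may therefore apply Theorem 1, and write

$$x^{\mathsf T}Qx=\Big\|\sum_ix_i\rho_i\Big\|^2+\sum_Yx_Y^{\mathsf T}R_Yx_Y .$$

*Components.* An *end* of $Y$ at a node $u$ is a pair $(i,u)$ with $i\in Y$ and $\rho_i(u)\ne0$. Each component has at most two ends. An end is *active* if $\rho_i(u)x_i$ takes the larger of its two possible values. If $u$ has $a_u$ active ends and $m_u$ ends of negative sign, it contributes $(a_u-m_u)^2$ to the first term.

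For each set $J$ of ends of $Y$ and each count $j$, compute the least cost $\gamma(J,j)$ of $Y$, tables included, when exactly the ends in $J$ are inactive. To do so, fix the at most two non-free variables. Then run dynamic programming over a tree decomposition, with the sums $s_L$ as variables. This takes polynomial time by Theorem 1(ii). Put

$$g_{Y,J}(\eta,\zeta)=\sum_j\eta^j\zeta^{\gamma(J,j)},$$

summing over the feasible counts. If the pattern $J$ is impossible, put $g_{Y,J}=\zeta^N$, where $N$ is a prohibitive but polynomially bounded cost.

*A matching instance.* Build a weighted graph $\Gamma$ with one *port* for each end.

- A node $u$ with $D$ ends gets *slots* $1,\dots,D$. Slot $j$ is joined to every port at $u$ with weight $\zeta^{2(j-m_u)-1}$. The least total exponent of $a$ slots is $(a-m_u)^2-m_u^2$.
- A component $Y$ gets a *spare* vertex, which forms a clique with its ports. An edge of this clique covering the set $J$ of ports has weight $g_{Y,J}/g_{Y,\emptyset}$.
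- Add one more spare vertex if needed to make the order even. Join all slots and spare vertices to one another with weight 1.

A perfect matching uses at most one edge from the clique of each component. The remaining ports are matched to slots, and we regard them as the active ends. Conversely, any choice of active ends and of distinct slots for them extends to a perfect matching.

Multiply each edge weight by its own indeterminate. Let $\Phi$ be the Pfaffian of the resulting skew-symmetric matrix, multiplied by $\prod_Yg_{Y,\emptyset}$. Distinct matchings give distinct monomials in the edge indeterminates. The coefficient of each is, up to sign, a power of $\zeta$ times one factor $g_{Y,J}$ for each $Y$. So nothing cancels. The least exponent of $\zeta$ in the coefficient of $\eta^k$ is the optimum minus $\sum m_u^2$.

Substitute random integers from $\{1,\dots,2|V(\Gamma)|\}$ for the edge indeterminates. By the Schwartz–Zippel lemma, the relevant coefficient stays nonzero with probability at least $3/4$. All exponents are polynomially bounded. We can therefore recover the substituted $\Phi$ by evaluation at positive integers $\eta,\zeta$ and interpolation.

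Repetition reduces the error. An optimal $x$ is found by fixing the variables one at a time with large linear costs. □

## 3 Limits and Special Cases

### 3.1 Where It Stops Working

**Theorem 3.** *Fix $\lambda>\lambda_0$. For matrices with least eigenvalue at least $-\lambda$, the following are NP-hard:*

*(i) problem (P) with $c=0$ and entries in $\{0,\pm1,\pm2\}$;*

*(ii) maxfix cover in multigraphs with loops, with at most two edges between distinct vertices.*

*Proof.* We reduce from exact cover by 3-sets [9], on $3m$ elements. By taking two copies of the instance we may assume that $m$ is even. Let $\ell$ be a large odd constant.

Take one node for each element, and a perfect matching $P$ on these nodes. For each triple, add

- nodes $s_0,\dots,s_\ell$, and an edge from $s_0$ to each of its three elements;
- three parallel edges between $s_{i-1}$ and $s_i$, called *bundle* $i$, for $1\le i\le\ell$;
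- items $a,b,b'$ incident only with $s_\ell$, and an item $w$ incident with no node.

Let $V$ consist of all edges and items. Let $d_u$ be the sum of the variables incident with $u$. For each triple write $n=x_b+x_{b'}$. Define $Q$ by

$$x^{\mathsf T}Qx=\sum_ud_u^2+\sum_{\text{triples}}\big((x_a-n)^2+2x_w(n+x_w)\big).$$

Its diagonal entries are 2, and its other entries lie in $\{0,1,2\}$. Put $A=Q-2I$.

*The least eigenvalue.* In $x^{\mathsf T}Qx+\varepsilon\|x\|^2$, discard the terms $d_u^2$ of the elements and of the nodes $s_0$. The triples can then be treated separately.

Let $f_i$ be the sum over bundle $i$, and let $f_{\ell+1}=x_a+n$. The sum of squares over bundle $i$ is at least $f_i^2/3$. Minimizing successively over $f_1,\dots,f_\ell$ gives

$$\sum_{i=1}^\ell\Big((f_i+f_{i+1})^2+\frac\varepsilon3f_i^2\Big)\ge\kappa_\ell f_{\ell+1}^2,\qquad\kappa_0=0,\quad\frac1{\kappa_i}=1+\frac1{\kappa_{i-1}+\varepsilon/3}.$$

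By (1), $\kappa_i$ increases to $\kappa$. By (2),

$$\kappa(x_a+n)^2+(x_a-n)^2+\varepsilon x_a^2+\frac\varepsilon2n^2+2x_wn+\lambda_0x_w^2\ \ge\ \frac{n^2}{\lambda_0}+2x_wn+\lambda_0x_w^2\ \ge\ 0 .$$

Since $f_{\ell+1}^2\le3(x_a^2+x_b^2+x_{b'}^2)$, the least eigenvalue of $A$ is at least $-\lambda_0-3(\kappa-\kappa_\ell)$. Choose $\ell$ so that this is at least $-\lambda$.

*Encoding the cover.* Define signs $\sigma$ as follows: $-1$ on $P$ and on the items $w$, $(-1)^i$ on bundle $i$, and $+1$ elsewhere. Let each $x_j$ range over $\{0,\sigma_j\}$.

Put $\chi_u=1$ on the elements and $\chi_{s_i}=(-1)^{i+1}$. Then $\sum_u\chi_ud_u=2x(P)+\sum_{\text{triples}}(x_a+n)$. Consequently

$$x^{\mathsf T}Qx=\sum_u\Big(d_u^2-\frac{\chi_ud_u}3\Big)+\sum_{\text{triples}}\Big((x_a-n)^2+2x_w(n+x_w)+\frac{x_a+n}3\Big)+\frac23x(P).$$

Each node term is nonnegative, and vanishes only if $d_u=0$. The minimum of a triple's term over $x_w\in\{0,-1\}$ is:

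| | $n=0$ | $n=1$ | $n=2$ |
|---|---|---|---|
| $x_a=0$ | $0$ | $4/3$ | $8/3$ |
| $x_a=1$ | $4/3$ | $2/3$ | $0$ |

The two zeros require $x_w=0$ and $x_w=-1$, respectively. The last term is at least $-m$.

Hence $x^{\mathsf T}Qx\ge-m$. At equality, $x=-1$ on $P$. The equations $d_{s_i}=0$ force each triple to have either $x=0$ or $x=\sigma$ on all its variables. The equations at the elements say that the triples of the second kind form an exact cover. Conversely, every exact cover gives equality.

Every vector attaining equality has $3m/2+m(3\ell+7)$ nonzero entries, and its entries sum to $m/2$.

For (i), substitute $x_j=\sigma_jy_j$ and take $k=3m/2+m(3\ell+7)$. This switching preserves the eigenvalues.

For (ii), let $z$ be the indicator vector of $\sigma=-1$. Substitute $x=y-z$ and take $k=\|z\|^2+m/2$. For $y\in\{0,1\}^V$ with $k$ ones,

$$x^{\mathsf T}Qx=y^{\mathsf T}Ay-2(Qz)\cdot y+\text{constant}.$$

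In the multigraph with adjacency matrix $A$, give vertex $j$ exactly $\max_i(Qz)_i-(Qz)_j$ loops. Up to a constant, the expression above is twice the number of edges not covered by the $|V|-k$ zeros of $y$. □

### 3.2 The Role of Randomization

A deterministic version of Theorem 2, even for $\lambda=2$ and $c=0$, would solve the exact matching problem of Papadimitriou and Yannakakis [13] in general graphs. To our knowledge, no deterministic polynomial algorithm is known for that problem.

The reduction is the usual subdivision argument. Suppose we seek a perfect matching with exactly $r$ red edges in a red-blue graph on an even number $N$ of vertices. Write $\mathbf e_i$ for unit vectors, and take

- $\mathbf e_i+\mathbf e_j$ for each blue edge $ij$;
- $\mathbf e_i+\mathbf e_h$ and $\mathbf e_j-\mathbf e_h$ for each red edge $ij$, where $h$ is a new coordinate;
- for each pair $ij$ in an arbitrary pairing of the vertices, a chain of $N$ integer vectors of squared length 2 that telescopes to $-\mathbf e_i-\mathbf e_j$ through new coordinates.

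A zero-sum subset consists of some number $q$ of whole chains, together with a matching of their $2q$ vertices. Its size is $q(N+1)$ plus the number of red edges used. So a zero-sum subset of size $N(N+1)/2+r$ exists exactly when the required matching does.

### 3.3 Simple Graphs

Theorem 2 extends the solvability of maxfix cover, with randomization, from line graphs to all simple graphs with least eigenvalue at least $-\lambda_0$. Theorem 3 uses parallel edges, and we do not claim that $\lambda_0$ is sharp for simple graphs.

An upper bound follows from Poljak's subdivision argument [14]. Vertex cover stays NP-hard when each edge of a cubic graph is replaced by a path of fixed odd length $L$. Give the $i$th vertex of each path the value $2^{-i/2}+2^{-(L-i)/2}$. This positive vector bounds the spectral radius by $3/\sqrt2+o(1)$ as $L\to\infty$.

So for simple graphs, NP-hardness begins somewhere between $\lambda_0=2.0503\ldots$ and $3/\sqrt2=2.1213\ldots$, unless $\mathrm{NP}=\mathrm{RP}$. The exact value remains open.

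## References

1. H. Acharya, Z. Jiang, Beyond the classification theorem of Cameron, Goethals, Seidel, and Shult, arXiv:2404.13136.
2. N. Apollonio, A. Sebő, Minsquare factors and maxfix covers of graphs, IPCO 2004, LNCS 3064, 388–400.
3. N. Apollonio, A. Sebő, Minconvex factors of prescribed size in graphs, *SIAM J. Discrete Math.* **23** (2009) 1297–1310.
4. H. L. Bodlaender, D. M. Thilikos, Treewidth for graphs with small chordality, *Discrete Appl. Math.* **79** (1997) 45–61.
5. P. M. Camerini, G. Galbiati, F. Maffioli, Random pseudo-polynomial algorithms for exact matroid problems, *J. Algorithms* **13** (1992) 258–273.
6. P. J. Cameron, J.-M. Goethals, J. J. Seidel, E. E. Shult, Line graphs, root systems, and elliptic geometry, *J. Algebra* **43** (1976) 305–327.
7. M.-Y. Cao, J. H. Koolen, J.-Y. Liu, Q. Yang, A structure theory for signed graphs with fixed smallest eigenvalue, arXiv:2602.20783.
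8. G. Deza, S. Onn, Optimization over degree sequences of graphs, arXiv:1908.09278.
9. M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
10. A. J. Hoffman, On graphs whose least eigenvalue exceeds $-1-\sqrt2$, *Linear Algebra Appl.* **16** (1977) 153–165.
11. Z. Jiang, A. Polyanskii, Forbidden induced subgraphs for graphs and signed graphs with eigenvalues bounded from below, arXiv:2111.10366.
12. K. Murota, M-convex functions on jump systems: a general framework for minsquare graph factor problem, *SIAM J. Discrete Math.* **20** (2006) 213–226.
13. C. H. Papadimitriou, M. Yannakakis, The complexity of restricted spanning tree problems, *J. ACM* **29** (1982) 285–309.
14. S. Poljak, A note on stable sets and colorings of graphs, *Comment. Math. Univ. Carolinae* **15** (1974) 307–309.
15. L. G. Valiant, Quantum circuits that can be simulated classically in polynomial time, *SIAM J. Comput.* **31** (2002) 1229–1254.
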